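# An Interior-Point Algorithm for Convex Cones That Needs No Barrier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karmarkar showed that a projective transformation can make any interior point of a simplex with n vertices the center of an inscribed and a circumscribed sphere whose radii have ratio n−1. This ratio, ρ, can be defined for every convex cone. We show that it alone bounds the number of linear systems that an interior-point method must solve.

Given a strictly interior point, a linear function can be minimized over a bounded section of a product of m cones of ratio at most ρ by solving $O((1+\rho)\sqrt m\,L)$ linear systems. Here L is logarithmic in the accuracy, in m(1+ρ) and in the eccentricity of the starting point. The dimension does not appear. Computations confined to a single cone are not counted. A variant that reaches the cones only through polynomially many rounding and separation queries solves $O((1+\rho)^2\sqrt m\,L)$ systems.

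These bounds do not follow from self-concordance. For $0<\zeta\le1$ we give explicit cones of dimension d+2 and ratio at most 1+ζ on which every self-concordant barrier has parameter $\Omega(\zeta^4d)$.

## 0. Comments on the Result

### 0.1 Bounds for Conic Programming

Karmarkar [1] tied the speed of his algorithm to a ratio of radii, and suggested that his geometry extends to general convex sets and their intersections. The theory that followed rests on a different quantity. Renegar [2] reduced the number of steps for linear programming to $O(\sqrt n\,L)$. Nesterov and Nemirovskii [3] obtained $O(\sqrt\nu\,L)$ for any cone carrying a self-concordant barrier with parameter ν, which is a condition on third derivatives.

We return to the geometric question: does a small ratio of radii suffice for a fast method? We prove that it does. We also prove that it can do so when every barrier is as bad as the dimension allows.

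### 0.2 A Projective Invariant

All cones are finite-dimensional, closed, convex and pointed, with non-empty interior. The bounded hyperplane sections of a cone C are projective images of one another.

Given an interior point x, choose a bounded section through x and a Euclidean norm on its hyperplane. Let r and R be the radii of the inscribed and circumscribed spheres centered at x. The *ratio* of C is

$$\rho(C)=\sup_x\ \inf\ R/r ,$$

where the infimum is over sections and norms. A half-line has ratio 0 by convention. A second-order cone has ratio 1, and the orthant in $\mathbf R^n$ has ratio at most n−1.

Within a constant factor, 1+ρ agrees with an invariant that is the same for a cone and its dual and is subadditive under intersection (Theorem 4).

### 0.3 Comparison with Self-Concordance

The table gives the coefficient of L for a product of m equal cones. The numbers ζ and p are fixed, with $1<p<\infty$ and $p\ne2$.

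| Cone | $\sqrt\nu$ for the best barrier | This paper |
|---|---|---|
| half-line | $\sqrt m$ | $O(\sqrt m)$ |
| cone over the epigraph of $\frac12\lVert x\rVert_2^2+\frac\zeta2\lVert x_+\rVert_2^2$, $x\in\mathbf R^d$ | order $\sqrt{md}$ | $O(\sqrt m)$ |
| $\{(x,t):\lVert x\rVert_p\le t\}$, $x\in\mathbf R^d$ | order $\sqrt{md}$ | $O(\sqrt m\,d^{\lvert1/2-1/p\rvert})$ |
| positive semidefinite k×k matrices | $\sqrt{mk}$ | $O(k\sqrt m)$ |

The two middle rows are proved in Section 6, apart from the general upper bound ν = O(dimension) of [3].

For m epigraph constraints given by smooth, strongly convex functions of condition number κ, our bound is $O(\sqrt{m\kappa}\,L)$. This combines the $\sqrt m$ of path-following with the $\sqrt\kappa$ of accelerated gradient descent.

### 0.4 What Is Counted

A *solve* is an orthogonal projection onto the constraint subspace in a block-diagonal inner product. It amounts to one system with matrix $AH^{-1}A^T$, or one optimization over an inscribed ellipsoid.

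The main algorithm also performs two operations on individual cones. They do not involve A, and we do not bound their cost. In this respect the main theorem resembles the universal barrier theorem of [3]. Section 5 replaces both operations by elementary oracle calls, at the price of a further factor of order 1+ρ in the number of solves.

We obtain no improvement for linear or semidefinite programming. We also do not prove that our dependence on ρ is optimal.

### 0.5 Earlier Work

Several ingredients of the algorithm have precedents.

- Scalings that identify the primal and dual points are due to Nesterov and Todd [4] and, for general barriers, to Tunçel [5].
- On the orthant, our neighborhood is essentially that of Ai and Zhang [6].
- Nesterov [7] combined ellipsoidal rounding with fast gradient methods, obtaining bounds polynomial in 1/ε.
- Belloni and Freund [8] used projective transformations to improve the symmetry of a conic system before applying a barrier method.

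For minimizing a single p-norm, Bubeck, Cohen, Lee and Li [9] obtained the exponent |1/2−1/p|, and Adil, Kyng, Peng and Sachdeva [10] improved it. Our bound covers any number of p-norm constraints.

The paper [9] also gives a nearly linear lower bound on ν for *symmetric* barriers on the p-norm ball. Hildebrand [11] gave lower bounds on ν in terms of cross-ratios. Our lower bound is linear and needs no symmetry. It uses Lindeberg's replacement argument [12]. It is related to the obstructions to smooth approximation in Hilbert space found by Wells [13] and by Nemirovskii and Semenov [14].

## 1. Informal Outline

### 1.1 The Difficulty

Optimizing over an inscribed sphere gains a fraction 1/ρ of what can be gained in the current section. But the next point has a different section, and the change of section may undo the gain. On the simplex, the potential function of [1] controls this loss. A general cone comes with no such function.

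### 1.2 Roundness Is a Convex Condition

We treat the point x and the linear functional s defining the section as two variables. We call the pair *round* if some ellipsoid fits around x in C while its polar fits around s in the dual cone. The number s(x) then plays the role of R/r.

The set N of round pairs is convex. Also, s(x) is the duality gap, which is an affine function on the space of primal-dual feasible pairs. Finding a round feasible pair with a prescribed gap is therefore a convex problem.

### 1.3 A Round Pair Is Always Nearby

Suppose a functional $(x,s)\mapsto f(x)+s(y)$ separated the feasible pairs from N. Rounding the cone *at the point y* shows that its infimum over N is at most $2\sqrt{(1+\rho)f(y)}$.

On the other hand, the functional must be constant on the affine space of feasible pairs, and this forces f(y)=0. So it cannot separate. A quantitative form of this argument places a suitable pair within distance O(1+ρ) of the current one. Accelerated gradient descent covers that distance in O(1+ρ) iterations.

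## 2. The Algorithm

### 2.1 The Problem and the Assumptions

Let $C=C_1\times\dots\times C_m$ in $E=E_1\times\dots\times E_m$, with dual cone $C^*\subset E^*$. Let $V\subset E$ be a subspace. The problem is

$$\text{minimize } c(x)\quad\text{subject to } x\in P=(a+V)\cap C .$$

We assume the following.

1. The point a is known and interior to C.
2. P is bounded, and c is scaled so that it varies by at most 1 on P.
3. Numbers $\rho_i\ge\rho(C_i)$ and an accuracy $\varepsilon\in(0,1]$ are given.

The *eccentricity* of a is the least α such that $\alpha a-x\in C$ for all $x\in P$. At the center of a simplex with n vertices it equals n. Put

$$\theta_i=1+\rho_i,\qquad \theta=\max_i\theta_i,\qquad \Theta=\sum_i\theta_i,\qquad L=\ln(2\Theta\alpha/\varepsilon).$$

Note that $m\le\Theta$.

### 2.2 Round Pairs and Centered Pairs

For any cone C, a pair (x,s) is *round* if there is a Euclidean norm $|\cdot|$, with dual norm $|\cdot|_*$, such that

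$$|f|_*\le f(x)\ \text{ for all } f\in C^*,\qquad |y|\le s(y)\ \text{ for all } y\in C .$$

Equivalently, the unit ball about x lies in C and the dual unit ball about s lies in $C^*$. We call the norm a *certificate*, and write N(C) for the set of round pairs.

For the product in 2.1 put $N_i=N(C_i)$ and $N=N_1\times\dots\times N_m$. The *level* of an interior pair z=(x,s) is the number ℓ>0 with $s(x)=16\Theta\ell^2$. The pair is *η-centered* if there are $\delta_i\ge0$ with

$$z_i\in(1-\delta_i)\,\ell\,N_i\quad(i=1,\dots,m),\qquad \sum_i\delta_i^2\le\eta^2 .$$

### 2.3 One Step

The input is a ½-centered pair z of level ℓ and a number $\tau=\pm\frac1{20}\sqrt{\theta/\Theta}$. Put $\sigma=4\tau+2\tau^2$ and $K=160\,\theta$.

1. Divide z by ℓ. On each $E_i$ take the inner product that Theorem 4(d) below attaches to the round pair $2z_i$. Use the sum of these inner products to identify $E^*$ with E. Then x and s become the same vector v.
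2. Let Π be the orthogonal projection onto V, and define
$$z(u)=\big(v+\Pi u,\ v+(I-\Pi)u\big).$$
3. Starting from $u=\sigma v$, run $\lceil40K\rceil$ iterations of the accelerated gradient method on the hyperplane $\sigma v+v^\perp$, applied to
$$\tfrac12\operatorname{dist}\big(z(u),(1+2\tau)N\big)^2 .$$
4. Return $\ell\,z(u/2)$.

A step changes x by an element of V and s by an element of $V^\perp$. The two operations mentioned in 0.4 are finding a certificate (item 1) and projecting onto $N_i$ (item 3).

### 2.4 The Two Phases

**Phase I.** Choose $s^0$ with $(a,s^0)\in N$ and $s^0(a)=16\Theta$. Start from $(a,s^0)$ and take steps with τ>0 until $|\Pi(c-s^0)|\le\ell/100$ in the inner product of the current pair. Then add $\Pi(c-s^0)$ to s.

**Phase II.** Take steps with τ<0 until $s(x)\le\varepsilon$, and output x.

## 3. The Theorems Behind the Algorithm

We state the results from the top down. Section 4 proves them in the opposite order.

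### 3.1 The Whole Algorithm

**Theorem 1.** Under the assumptions of 2.1, the algorithm outputs $x\in P$ with $c(x)\le\min_Pc+\varepsilon$. It takes $O(\sqrt{\Theta/\theta}\,L)$ steps and uses $O(\sqrt{\theta\Theta}\,L)$ solves.

### 3.2 The Step

**Theorem 2.** A step maps a ½-centered pair of level ℓ to a ⅖-centered pair of level (1+τ)ℓ. It uses O(θ) solves, all with the same matrix.

This rests on an existence statement. In the notation of 2.3, let

$$U=\{\sigma v+u' : u'\perp v,\ |u'|\le K\}.$$

**Theorem 3.** There is $u\in U$ with $z(u)\in(1+2\tau)N$.

### 3.3 The Geometry

Let ω(C) be the least number such that every interior point x belongs to a round pair (x,s) with $s(x)\le\omega(C)$.

**Theorem 4.** The following hold for every cone C.

(a) N(C) is closed and convex. It is stable under addition of elements of $C\times C^*$, and under $(x,s)\mapsto(\lambda x,s/\lambda)$ for λ>0.

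(b) $\rho(C)/2\le\omega(C)\le1+\rho(C)$.

(c) For $f\in C^*$ and $y\in C$,
$$\inf_{(x,s)\in N(C)}\big[f(x)+s(y)\big]\le2\sqrt{\omega(C)\,f(y)} .$$

(d) For each round pair (x,s) there is an inner product in which $s=\langle x,\cdot\rangle$, and in which $|f|_*\le\sqrt5\,f(x)$ on $C^*$ and $|y|\le\sqrt5\,s(y)$ on C.

(e) $\omega(C^*)=\omega(C)$. Moreover $\omega(C\cap C')\le\omega(C)+\omega(C')$ whenever the interiors of C and C′ meet.

## 4. Analysis

**Proof of Theorem 4.**

(a) Adding an element of $C\times C^*$ preserves a certificate. The scaling by λ only rescales it.

For convexity, let $(x_0,s_0)$ and $(x_1,s_1)$ be round. Choose coordinates in which their certificates are $|y|_0^2=\sum y_j^2$ and $|y|_1^2=\sum a_jy_j^2$. For $0<\lambda<1$ put $|y|_\lambda^2=\sum a_j^\lambda y_j^2$. For $y\in C$, Hölder's inequality gives

$$|y|_\lambda\le|y|_0^{1-\lambda}|y|_1^{\lambda}\le(1-\lambda)s_0(y)+\lambda s_1(y).$$

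The dual norms have the same form with $1/a_j$ in place of $a_j$, so the same computation applies to them. Thus $|\cdot|_\lambda$ certifies the convex combination.

Along a convergent sequence of round pairs, the certificates are uniformly bounded on a basis chosen in C. Their duals are uniformly bounded on a basis chosen in $C^*$. A subsequence therefore converges to a Euclidean norm, and that norm certifies the limit.

(b) Suppose the section $\{g=1\}$ through x has r=1 and R=ϱ. Put $\gamma=1+\varrho$ and $s=\gamma g$. For $h\in\ker g$ define

$$\|\lambda x+h\|^2=\gamma\lambda^2+(\gamma/\varrho)|h|^2 .$$

(For a half-line there is no h.) A point of C has the form $y=\lambda(x+h)$ with $|h|\le\varrho$. Hence $\|y\|^2\le\lambda^2\gamma(1+\varrho)=s(y)^2$.

The restriction of $f\in C^*$ to ker g has norm at most f(x). Hence $\|f\|_*^2\le f(x)^2(1+\varrho)/\gamma=f(x)^2$. So (x,s) is round with $s(x)=1+\varrho$. Letting ϱ decrease to its infimum and using (a) gives the upper bound.

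Conversely, let (x,s) be round and put γ=s(x). The section $\{s=\gamma\}$ contains the unit ball of its hyperplane about x. Each of its points satisfies $|y-x|\le s(y)+s(x)=2\gamma$. Thus $R/r\le2\gamma$.

(c) Let $y'=y+e$ with e interior to C. Choose g with $(y',g)$ round and $g(y')\le\omega(C)$. At the round pair $(\lambda y',g/\lambda)$ the functional is at most $\lambda f(y')+\omega(C)/\lambda$. Take the infimum over λ, and let e tend to 0.

(d) Put γ=s(x). Both $|x|$ and $|s|_*$ are at most γ, so $\gamma\le\gamma^2$ and $\gamma\ge1$. For $h\in\ker s$ define

$$\|\lambda x+h\|^2=\gamma\lambda^2+|h|^2 .$$

Then $s=\langle x,\cdot\rangle$. The radii 1 and 2γ found in (b) give

$$\|\lambda(x+h)\|^2\le\lambda^2(\gamma+4\gamma^2)\le5(\lambda\gamma)^2\ \text{ on } C,\qquad \|f\|_*^2\le(1/\gamma+1)f(x)^2\ \text{ on } C^*.$$

(e) Write ω=ω(C), and let s be interior to $C^*$. Suppose the compact convex set $\{(x,s):x\in C,\ s(x)\le\omega\}$ misses N(C). Then some functional (f,y) separates the two sets strictly, and by (a) it lies in $C^*\times C$.

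Let $b=\max\{f(x):x\in C,\ s(x)\le1\}$. By (c),

$$\omega b+s(y)<2\sqrt{\omega f(y)}\le2\sqrt{\omega b\,s(y)},$$

which is impossible. So $\omega(C^*)\le\omega(C)$, and equality follows by symmetry.

Finally, suppose (x,s) is round for C and (x,s′) is round for C′, with certificates $|\cdot|$ and $|\cdot|'$. Then $(|\cdot|^2+|\cdot|'^2)^{1/2}$ certifies $(x,s+s')$ for $C\cap C'$. ∎

From now on we work inside one step, with ℓ=1. Thus z=(v,v) and $|v|^2=16\Theta$. Theorem 4(d), applied to $2z_i$, gives

$$|f|\le5\langle f,v_i\rangle\ \ (f\in C_i^*),\qquad |y|\le5\langle y,v_i\rangle\ \ (y\in C_i).\tag{1}$$

The map $u\mapsto z(u)$ is an isometry, and the gap of z(u) is $16\Theta+\langle v,u\rangle$.

**Proof of Theorem 3.** We begin with a lemma.

**Lemma 4.1.** Let $(f,y)\in C^*\times C$ and $k_i=\langle f_i+y_i,v_i\rangle$. Let $h_i\ge0$ satisfy

$$h_i^2\le4\theta_i\langle f_i,y_i\rangle,\qquad(1-\delta_i)h_i\le k_i .$$

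Then

$$\max_{u\in U}\ \langle(f,y),z(u)\rangle\ \ge\ (1+2\tau)\sum_ih_i .$$

*Proof.* Put $k=\sum k_i$, $h=\sum h_i$ and $S=\langle f,y\rangle\ge0$. By the hypothesis and Cauchy–Schwarz,

$$h\le2\sqrt{\Theta S},\qquad\Big(\sum h_i^2\Big)^{1/2}\le2\sqrt{\theta S}.\tag{2}$$

Define

$$q=\Pi f+(I-\Pi)y,\qquad q'=\Pi y+(I-\Pi)f,$$

and write $q=\lambda v+q_\perp$ with $q_\perp\perp v$. Put

$$\Lambda=|\lambda||v|,\qquad M=\sqrt{S+\Lambda^2},\qquad X=\sum_i\big(k_i-(1-\delta_i)h_i\big).$$

Every term of X is non-negative.

The maximum in the lemma equals $k+\sigma\lambda|v|^2+K|q_\perp|$. If the lemma fails, then

$$X+K|q_\perp|<2\tau h+\sum\delta_ih_i-\sigma\lambda|v|^2 .$$

Use (2) and $|\sigma|\le5|\tau|$. The three terms on the right are at most $\frac15\sqrt{\theta S}$, $\sqrt{\theta S}$ and $\sqrt\theta\,\Lambda$ respectively. Hence

$$X+K|q_\perp|<2\sqrt\theta\,M.\tag{3}$$

In particular M>0.

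Since Π is an orthogonal projection, $\langle q,q'\rangle=S$. Also $q+q'=f+y$, so $\langle v,q'\rangle=k-\lambda|v|^2$. Combining these two identities gives

$$M^2=\lambda k+\langle q_\perp,q'\rangle .$$

Now $k\le h+X$. By (2) and (3),

$$\lambda k\le\frac{\Lambda}{4\sqrt\Theta}\Big(2\sqrt{\Theta S}+2\sqrt\theta M\Big)\le\frac{\Lambda\sqrt S}2+\frac{\Lambda M}2\le\frac34M^2 .$$

Therefore $|q_\perp||q'|\ge M^2/4$. By (1), (2) and (3),

$$|q'|\le\big(|f|^2+|y|^2\big)^{1/2}\le5\Big(\sum k_i^2\Big)^{1/2}\le5\big(2\sqrt{\theta S}+X\big)\le20\sqrt\theta\,M .$$

Hence $|q_\perp|\ge M/(80\sqrt\theta)$, that is, $K|q_\perp|\ge2\sqrt\theta\,M$. This contradicts (3). ∎

Now suppose that the compact convex set z(U) misses the closed convex set (1+2τ)N. Then there is a functional (f,y) with

$$\max_{u\in U}\langle(f,y),z(u)\rangle<(1+2\tau)\sum_ih_i,\qquad h_i=\inf_{b\in N_i}\langle(f_i,y_i),b\rangle .$$

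By Theorem 4(a), $(f,y)\in C^*\times C$, so $h_i\ge0$. Parts (b) and (c) give $h_i^2\le4\theta_i\langle f_i,y_i\rangle$. The inclusion $z_i\in(1-\delta_i)N_i$ gives $(1-\delta_i)h_i\le k_i$. This contradicts Lemma 4.1. ∎

**Proof of Theorem 2.** The function in item 3 is convex and has a 1-Lipschitz gradient. By Theorem 3 it vanishes at a point within distance K of the starting point.

After j iterations, Nesterov's accelerated method has error at most $2K^2/(j+1)^2$ on such a function [15]. Therefore the final u satisfies

$$z(u)=o+e,\qquad o\in(1+2\tau)N,\qquad|e|\le1/20.\tag{4}$$

A gradient costs two solves and one projection onto each $N_i$. So the step uses O(θ) solves.

The gap of z(u/2) is $16\Theta(1+\sigma/2)=16\Theta(1+\tau)^2$, so its level is 1+τ.

By (1), $e_i+5|e_i|z_i\in C_i\times C_i^*$. Hence $z_i+e_i\in(1-\delta_i-5|e_i|)N_i$, and this coefficient is at least ¼. We have $z(u/2)=\frac12o+\frac12(z+e)$, so convexity of $N_i$ gives

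$$z(u/2)_i\in\Big(1+\tau-\tfrac12\delta_i-\tfrac52|e_i|\Big)N_i .$$

The new vector δ thus has norm at most $(\frac14+\frac18)/(1+\tau)\le\frac25$. ∎

**Proof of Theorem 1.** By Theorem 4(a) and (b), the functional $s^0$ exists. The pair $(a,s^0)$ is 0-centered at level 1.

On P we have $0\le s^0\le16\Theta\alpha$. So $c-s^0$ varies on P by at most $\Delta=1+16\Theta\alpha$. At level ℓ, inequality (1) says that the ball of radius ℓ/5 about x lies in C. Hence

$$|\Pi(c-s^0)|\le\frac{5\Delta}{2\ell}.$$

Phase I therefore stops no later than the first time $\ell^2\ge250\Delta$. This takes $O(\sqrt{\Theta/\theta}\,L)$ steps.

Let $e=\Pi(c-s^0)$ at the moment of stopping. Then $s+e\in c+V^\perp$. The gap changes by at most $|e||x|\le\sqrt\Theta\,\ell^2/25$. So the new level $\ell'$ satisfies $\ell\ge\ell'\big(1-1/(400\sqrt\Theta)\big)$.

As in the previous proof, the new pair satisfies the inclusions of 2.2 with

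$$\delta_i'=\delta_i+\frac{5|e_i|}{\ell}+\frac1{400\sqrt\Theta}.$$

Since $m\le\Theta$, this vector has norm at most $\frac25+\frac1{20}+\frac1{400}<\frac12$.

Phase II starts with gap $O(\Theta^2\alpha)$ and multiplies it by $(1-|\tau|)^2$ in each step. It ends after $O(\sqrt{\Theta/\theta}\,L)$ steps. At the end, every $x'\in P$ satisfies

$$c(x)-c(x')=s(x)-s(x')\le\varepsilon .$$

Each step costs O(θ) solves, which gives the total. ∎

## 5. A Version That Uses Only Rounding and Separation

### 5.1 The Oracles

We now reach each $C_i$ only through the following oracles.

- A *rounding oracle* takes an interior point y and returns a section and a norm with $R/r\le\rho_i$. By the proof of Theorem 4(b), this yields a certified round pair (y,g) with $g(y)\le\theta_i$.
- *Separation oracles* for $C_i$ and $C_i^*$ either confirm that a given point lies in the cone, or return an element of its dual cone that is negative on the point.

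**Theorem 5.** Under the assumptions of 2.1, an ε-optimal point of P can be found with $O(\theta^{3/2}\Theta^{1/2}L)$ solves. The remaining work consists of $\Theta^{O(1)}L$ oracle calls, vector operations, and matrix operations (including diagonalization) on single blocks, in exact real arithmetic.

### 5.2 The Modification

We store the numbers $\delta_i$ and a certificate for every round pair in use. New round pairs arise only from the rounding oracle and from the operations in Theorem 4(a), whose proof constructs their certificates. So item 1 of the step is explicit. It remains to achieve (4) without projecting onto N.

We maintain $u\in U$ and $o\in(1+2\tau)N$, starting from

$$u=\sigma v,\qquad o_i=\frac{1+2\tau}{1-\delta_i}\,z_i .$$

Put $w=o-z(u)$ and $\xi=1/(96000\,\Theta)$. While $|w|>1/20$, perform the first of the following moves that applies.

1. If $w+\xi z\notin C^*\times C$, obtain a unit vector $b\in C\times C^*$ with $\langle w+\xi z,b\rangle<0$. Replace o by $o+\xi b/5$.
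2. Otherwise put $(f,y)=w+2\xi z$. Round $C_i$ at $y_i$ to obtain $g_i$, and put $\lambda_i=\sqrt{\theta_i/\langle f_i,y_i\rangle}$. Let $b_i$ be whichever of $(\lambda_iy_i,g_i/\lambda_i)$ and $z_i/(1-\delta_i)$ has the smaller inner product with $(f_i,y_i)$. Put $b=(1+2\tau)(b_1,\dots,b_m)$. If $\langle w,o-b\rangle\ge|w|^2/3$, move o to the point of the segment [o,b] nearest to z(u).
3. Otherwise choose $u\in U$ so that z(u) is nearest to o. This takes two solves.

### 5.3 Proof of Theorem 5

We use the following elementary fact. If $\langle w,D\rangle\ge|w|^2/3$, then

$$\min_{0\le t\le1}|w-tD|^2\le|w|^2-\min\Big\{\frac{|w|^2}3,\ \frac{|w|^4}{9|D|^2}\Big\}.\tag{5}$$

Initially $|w|^2=O(\Theta)$, and we shall see that every move decreases it. Consequently $|o|=O(\Theta)$ throughout.

*Move 1.* By (1), $\langle z,b\rangle\ge1/5$, so $\langle w,b\rangle<-\xi/5$. The move decreases $|w|^2$ by at least $\xi^2/25$.

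*Move 2.* We have $(f,y)-\xi z\in C^*\times C$. With (1) and the choice of $b_i$, this gives

$$|b|\le5\langle z,b\rangle\le\frac5\xi\langle(f,y),b\rangle\le\frac{11}\xi\langle(f,y),z\rangle=O(\Theta^2).$$

By (5), the move decreases $|w|^2$ by $\Omega(\Theta^{-4})$. Thus moves 1 and 2 occur $O(\Theta^5)$ times, and neither uses a solve.

*Move 3.* The numbers $h_i=\langle(f_i,y_i),b_i\rangle$ satisfy the hypotheses of Lemma 4.1. So some $u^*\in U$ has

$$\langle(f,y),z(u^*)\rangle\ge\langle(f,y),b\rangle\ge\langle w,b\rangle .$$

Also

$$2\xi\langle z,z(u^*)\rangle=32\,\xi\,\Theta(2+\sigma)\le\frac1{1200}\le\frac{|w|^2}3 .$$

Hence $\langle w,z(u^*)\rangle\ge\langle w,b\rangle-|w|^2/3$. The test in move 2 has failed, so

$$\langle w,z(u^*)-z(u)\rangle\ge|w|^2/3 .$$

Since $|z(u^*)-z(u)|\le2K$, this forces $|w|\le6K$. By (5), the move decreases $|w|^2$ by at least $|w|^4/(108K^2)$. So $|w|^{-2}$ increases by at least $1/(108K^2)$.

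The loop ends once $|w|^{-2}\ge400$, so move 3 occurs $O(\theta^2)$ times. At the end (4) holds with $e=-w$. The proofs of Theorems 2 and 1 now apply, with $O(\theta^2)$ solves per step. ∎

## 6. Round Cones Without Good Barriers

### 6.1 Two Families

For a differentiable convex function φ on $\mathbf R^d$ with superlinear growth, put

$$C_\varphi=\operatorname{cl}\{(\lambda,x,t):\lambda>0,\ t\ge\lambda\varphi(x/\lambda)\},$$

$$D_x(h)=\varphi(x+h)-\varphi(x)-\nabla\varphi(x)\cdot h .$$

Let $x_+$ denote the vector of positive parts of x, and put

$$\varphi_\zeta(x)=\tfrac12|x|^2+\tfrac\zeta2|x_+|^2,\qquad Q_p=\{(x,t):\|x\|_p\le t\}.$$

**Theorem 6.**

(a) If $\frac12|h|^2\le D_x(h)\le\frac\kappa2|h|^2$ for all x and h, then $\rho(C_\varphi)\le\sqrt\kappa$. In particular $\rho(C_{\varphi_\zeta})\le\sqrt{1+\zeta}$.

(b) For fixed $1<p<\infty$, $\rho(Q_p)=O(d^{|1/2-1/p|})$.

As usual, a barrier for a cone is understood to be logarithmically homogeneous.

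**Theorem 7.** Let $m,d\ge1$.

(a) For $0<\zeta\le1$, every self-concordant barrier for $(C_{\varphi_\zeta})^m$ has parameter $\Omega(\zeta^4md)$.

(b) For fixed $1<p<\infty$ with $p\ne2$, every self-concordant barrier for $(Q_p)^m$ has parameter $\Omega(md)$.

Both $\varphi_\zeta$ and its conjugate are explicit piecewise quadratics, and the rounding constructed below is explicit. So the oracles of Section 5 have closed forms for $C_{\varphi_\zeta}$, and Theorem 5 attains $O(\sqrt m\,L)$ solves for these cones.

### 6.2 Proof of Theorem 6

Take an interior point $(1,x^0,\varphi(x^0)+\eta)$, and write $D=D_{x^0}$. Change coordinates linearly to

$$h=x-\lambda x^0,\qquad t'=\big(t-\lambda\varphi(x^0)-\nabla\varphi(x^0)\cdot h\big)/\eta .$$

The cone becomes $\eta t'\ge\lambda D(h/\lambda)$, and the point becomes (1,0,1). We use the section $\lambda=1+u$, $t'=1-u$.

(a) The section contains the ellipsoid $u^2+\kappa|h|^2/(2\eta)\le1$. It lies in the ellipsoid $u^2+|h|^2/(2\eta)\le1$. Hence $R/r\le\sqrt\kappa$.

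(b) First let $p\ge2$ and $\varphi=\|\cdot\|_p^p$. Put $B=\{h:D(h)\le\eta\}$. The function $\lambda D(h/\lambda)$ is non-increasing in λ. So the section lies between $[-\frac12,\frac12]\times\frac12B$ and $[-1,1]\times2B$.

In one variable, the Taylor remainder of $|x|^p$ is

$$p(p-1)\,h^2\int_0^1(1-t)|x+th|^{p-2}\,dt .$$

The integral is continuous and positive away from (x,h)=(0,0), and it is homogeneous of degree p−2. So D is within factors depending only on p of

$$G(h)=\sum_j\big(|x^0_j|^{p-2}h_j^2+|h_j|^p\big).$$

Thus B lies between two constant multiples of $\{G\le\eta\}$. Consider the quadratic form

$$H(h)=\eta^{-1}\sum_j|x_j^0|^{p-2}h_j^2+\eta^{-2/p}|h|^2 .$$

If $H\le1$, then $G\le\eta$. If $G\le\eta$, then $H\le1+d^{1-2/p}$. Therefore $\rho(C_\varphi)=O(d^{1/2-1/p})$.

The cone $Q_p$ is the intersection of $C_\varphi$ with the subspace t=λ, which meets the interior. Such an intersection does not increase the ratio.

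For p<2, the dual of $Q_p$ is $Q_{p/(p-1)}$, and we apply Theorem 4(b) and (e). ∎

### 6.3 Proof of Theorem 7

A convex function is self-concordant if $|g'''|\le2(g'')^{3/2}$ for its restriction g to every line. We use the following facts from [3] and [16, Chapter 5]. In them F is a self-concordant barrier with parameter ν for a closed convex set, $z_0$ is an interior point, and z is any point of the set.

- **(B1)** $\nabla F(z_0)\cdot(z-z_0)\le\nu$.
- **(B2)** $F(z_0+\lambda(z-z_0))\le F(z_0)-\nu\ln(1-\lambda)$ for $0\le\lambda<1$.
- **(B3)** Restriction to an affine space meeting the interior preserves self-concordance. So does minimization over some of the variables, provided the minimum is attained and the fibers contain no line. Neither operation increases the parameter of a barrier.
- **(B4)** A barrier for a cone yields a barrier for the dual cone with the same parameter. Every barrier for $\mathbf R_+^m$ has $\nu\ge m$.

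**Lemma 6.1.** Let g be self-concordant on [−b,b], and put $J=b\,(g'(b)-g'(-b))$. If two random variables in [−b,b] have equal first and second moments, their expectations of g differ by at most $3J^{3/2}$.

*Proof.* After subtracting the tangent at 0, the function g takes values in [0,J]. This settles the cases J=0 and $J\ge1/8$.

Let $0<J<1/8$. At some point $g''=J/(2b^2)$. The function $(g'')^{-1/2}$ is 1-Lipschitz, so on the whole interval it is at least $b\sqrt{2/J}-2b\ge b/\sqrt{2J}$. Hence $|g'''|\le2(2J)^{3/2}/b^3$.

So g is within $J^{3/2}$ of its quadratic Taylor polynomial at 0. That polynomial has the same expectation under both laws. ∎

**Lemma 6.2.** Let φ be convex on $\mathbf R^n$, with $0\le\varphi\le1$ on the ball of radius 4. Let $\mu_0,\mu_1$ be laws on [−1,1] with equal first and second moments, each giving mass at least 1/10 to each of ±1.

For $r\in[0,1]$, let $\sqrt n\,Z_r$ have independent coordinates with law $(1-r)\mu_0+r\mu_1$. Put $\Gamma=|\mathbf E\varphi(Z_1)-\mathbf E\varphi(Z_0)|$. Then every self-concordant barrier for the epigraph of φ has

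$$\nu\ge(\Gamma/600)^4\,n .$$

*Proof.* Since Γ≤1, we may assume ν<n. Let F be the barrier, normalized to vanish at $z_0=(0,2)$. Put $\beta=\sqrt{\nu n}>\nu$. For $|x|\le2$ define

$$\Phi(x)=\min_t\,[\beta t+F(x,t)].$$

We show that Φ is close to βφ, and then that Φ cannot tell $Z_0$ from $Z_1$.

*Lower bound on Φ.* Apply (B1) at (−x,2), at (0,1), and at (0,t) with t→∞. This gives $\nabla_xF(z_0)\cdot x\ge-\nu$ and $-\nu\le\partial_tF(z_0)\le0$. By convexity, $F(x,t)\ge-\nu-\nu t$.

So the minimum is attained, and Φ is self-concordant by (B3). Moreover

$$\Phi(x)\ge(\beta-\nu)\varphi(x)-\nu\ge\beta\varphi(x)-2\nu .$$

*Upper bound on Φ.* Let $0<\chi\le1$ and $z=(x,\varphi(x)+3\chi)$. Convexity gives $\varphi((1+\chi)x)\le\varphi(x)+\chi$. Hence $z_0+(1+\chi)(z-z_0)$ lies in the epigraph.

By (B2), $F(z)\le\nu\ln(1+1/\chi)\le\nu/\chi$. Taking $\chi=\sqrt{\nu/(3\beta)}$ gives

$$\Phi(x)\le\beta\varphi(x)+2\sqrt{3\nu\beta}.$$

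Thus, on the ball of radius 2, $\Phi-\beta\varphi$ varies by at most $6\sqrt{\nu\beta}$, and Φ varies by at most 7β. By convexity, $|\nabla\Phi|\le7\beta$ on the unit ball. That ball contains the cube $[-b,b]^n$, where $b=n^{-1/2}$.

*Replacement.* Fix r. Let $Z^{j,\pm}$ be $Z_r$ with its j-th coordinate set to ±b, and put

$$J_j=b\,\big(\partial_j\Phi(Z^{j,+})-\partial_j\Phi(Z^{j,-})\big).$$

Differentiate the product measure in r, and apply Lemma 6.1 in each coordinate. This gives

$$\Big|\frac d{dr}\mathbf E\Phi(Z_r)\Big|\le3\sum_j\mathbf EJ_j^{3/2}.$$

Each of the values ±b has probability at least 1/10, so $\mathbf EJ_j^2\le20\,b^2\,\mathbf E(\partial_j\Phi(Z_r))^2$. Summing over j gives $\sum_j\mathbf EJ_j^2\le980\,\beta^2/n$. By Hölder's inequality, the derivative is at most

$$3\,n^{1/4}\big(980\,\beta^2/n\big)^{3/4}\le530\,\beta^{3/2}n^{-1/2}$$

in absolute value. Integrating over r and dividing by β,

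$$\Gamma\le6\sqrt{\nu/\beta}+530\sqrt{\beta/n}=536\,(\nu/n)^{1/4}.\qquad∎$$

We now prove the theorem. Take n=md. Both laws are supported on $(-1,-\frac12,0,\frac12,1)$, with masses $\frac15\pm\frac{w_j}{60}$. In each case below, the vector w annihilates polynomials of degree two on these points and has $|w_j|\le6$. So the laws satisfy the hypotheses of Lemma 6.2.

(a) Restrict the barrier to $\lambda_1=\dots=\lambda_m=1$. Then minimize over $t_1,\dots,t_m$ with their sum fixed. The fibers are bounded, so by (B3) we obtain a barrier, with no larger parameter, for the epigraph of $\varphi_\zeta$ on $\mathbf R^n$.

Rescale t, and apply Lemma 6.2 to $\varphi_\zeta/16$ with w=(−1,2,0,−2,1). Under the two laws, the mean squares of the positive part differ by 1/60. Hence $\Gamma=\zeta/1920$, and (a) follows.

(b) By (B4) we may take p<2. The same minimization and a rescaling give a barrier for the epigraph of

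$$\varphi(x)=\tfrac14\,m^{-1/2}d^{1/2-1/p}\sum_{i=1}^m\|x_i\|_p .$$

This function satisfies $0\le\varphi(x)\le|x|/4$.

Take w=(1,−4,6,−4,1). The p-th absolute moments of the two laws differ by $|2-2^{3-p}|/30\ne0$. The expectation of φ does not depend on m. By the law of large numbers, as d→∞ it tends to one quarter of the p-th root of the p-th absolute moment.

Hence Γ is bounded below by a positive constant for all $d\ge d_0(p)$, and Lemma 6.2 gives $\nu=\Omega(md)$. For $d<d_0(p)$, restricting the original barrier to x=0 and using (B4) gives $\nu\ge m\ge md/d_0(p)$. ∎
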